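# Competitive Search with Announced Winners: Every One-Step Equilibrium Is Fast on Every Graph

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study a game in which $k\ge2$ players search for one of $n$ possible targets through rounds of simultaneous queries, and each round is won by the query closest to the target. We show that if the winners are announced, competition alone is an efficient search algorithm on every graph. This includes directed graphs, where a lone player can need $n-1$ queries. With private feedback, every one-step Nash equilibrium finds the target in $O(1+\log n/\log k)$ expected rounds. If a winner's feedback is published, the bound is $\ln(kn)/(\ln k-1+1/k)$, which for large $k$ matches to first order what fully cooperating players need on a path. Private feedback exactly doubles the worst-case leading constant. With published feedback, logarithmic bounds persist when the feedback is correct with probability above $(2k-1)/k^2$ and, without noise, in every Nash equilibrium of players whose discount horizon is at most $k/2$. For $k\ge3$ and horizons above $2k+3$, players can collude forever on a long path.**

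## I. Introduction

We ask how long it takes to find a target vertex when the searchers care only about beating one another. The underlying model is that of Emamjomeh-Zadeh, Kempe and Singhal [1]: a query either hits the target or returns the next vertex on a shortest path to it. They showed that $\log_2 n$ queries suffice in undirected graphs, and extended the logarithmic bound to "almost undirected" graphs. Some such condition is necessary, since feedback on a directed cycle says nothing. The framework for interactive learning in [2] rests on a similar condition.

Gao and Reyzin [3] turned this problem into a two-player game with private feedback and observable queries, in order to learn how interaction changes query complexity. They analyzed one step of the game on paths and trees, and concluded from a one-step comparison that competition hinders the search while cooperation helps it. They left general graphs and noisy feedback open.

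We bound the length of the whole search, for every equilibrium, every graph and any number of players. We use the discrete cost of [3], in which the closer query wins, with one addition: *the players are told who won*. In [3] costs are never revealed. Without some addition of this kind, no strategy is fast on directed graphs. With it, the players need neither a protocol nor any interest in finding the target.

The reason is as follows. In equilibrium, no vertex can be expected to beat all $k$ players with probability much above $1/k$, since otherwise somebody would query it. Yet the winner's feedback is a vertex that does beat them all. Seeing that vertex must therefore teach about $\ln k$ nats. No property of distances enters this argument, so our upper bounds hold for arbitrary preferences, provided feedback is a strictly better option.

The closest earlier techniques come from social choice. Our rank argument (Lemma 4) is the kind used for stable lotteries and undominated committees [4]–[6]. In particular, Charikar et al. [6] show that every election has a committee of size $k$ to which no outside candidate is preferred by a $9.8217/k$ fraction of the voters. A central planner who sees noiseless winner's feedback could query such committees, with the remaining targets as voters, and finish in $O(1+\log n/\log k)$ rounds for large $k$. Our contribution is that *every equilibrium* achieves this, even with private information. Summing the players' deviation inequalities is standard in the study of the price of anarchy [7].

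Other related work treats competition between algorithms [8], competition between bandit learners [9], and one-shot games in which the closest position wins [10]. Feedback in the form of an improved option is studied for linear utilities in coactive learning [11].

### A. Results summary

Table I lists the noiseless bounds. The horizon of a player with discount factor $\beta$ is $B=1/(1-\beta)$.

TABLE I: Expected number of rounds. Upper bounds hold for every instance.

| what is announced | behavior | rounds |
|---|---|---|
| nothing | any, on a directed cycle | $\ge n/(2k)$ |
| the winners | every one-step equilibrium | $O(1+\log n/\log k)$ |
| the winners, $k\ge11$ | every one-step equilibrium | $\le\dfrac{2\ln n+\ln k}{\ln(k/4e)}$; the 2 is tight |
| a winner's feedback | every one-step equilibrium | $\le\dfrac{\ln(kn)}{\ln k-1+1/k}$ |
| a winner's feedback | every Nash equilibrium, $B\le k/2$ | $O_k(1+\log n)$ |
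| winners and all feedback | every Nash equilibrium, $k=2$, any $B$ | $\le5.2\ln(2n)$ |
| winners and all feedback | any, on a path | $\ge\dfrac{\ln n}{\ln(3k)}-2$ |

With published feedback, five competitors already beat $\log_2n$ for large $n$, in every one-step equilibrium on every graph. We also show that the choice of cost matters. On some directed graphs, myopic play under the cooperative cost of [3] is exponentially slower than competition.

## II. Model of the search game

An *instance* consists of a finite set $V$ of vertices, a set of $n$ possible targets, and a real number $d(v,t)$ for each vertex $v$ and target $t$. The target is drawn from a known prior of entropy $H\le\ln n$. All information is measured in nats.

A query $q$ *hits* if it minimizes $d(\cdot,t)$. The *feedback* to a query that does not hit is a vertex $z$ with $d(z,t)<d(q,t)$. The feedback to a hit is $q$ itself.

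The main example is a connected undirected or strongly connected directed graph with positive edge lengths. There the targets are vertices, $d(v,t)$ is the distance from $v$ to $t$, and feedback is the next vertex on a shortest path.

In each round, $k\ge2$ players simultaneously query vertices $q_1,\dots,q_k$. Write
$$X_j=d(q_j,t),\qquad X=\min_jX_j,\qquad A=\{j:X_j=X\},\qquad m=|A|.$$
The players in $A$ are the *winners*. Each winner gets a *share* of $1/m$, and the others get $0$. A player's cost is $1/k$ minus her share. For $k=2$ this is half the discrete zero-sum cost of [3]. The game stops after the first round $T$ that contains a hit.

The queries and the occurrence of a hit are public. After the queries, nature draws a public signal and then, independently, one private signal for each player. Signals take finitely many values. Their laws are known, and may depend on $t$ and on everything public so far. In particular, this covers rules for choosing among several valid feedback vertices. We consider two games.

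- In the **scoreboard game**, the public signal is $A$, and each player's private signal is her feedback.
- In the **report game** with reliability $p$, the public signal includes a vertex $z$, called the *report*. After the queries, nature tosses a fresh hidden coin that succeeds with probability $p$. If it succeeds and there is no hit, then $d(z,t)<X$. Otherwise the law of $z$ is unrestricted. Private signals are arbitrary and may be absent.

Publishing the feedback of one winner gives a report game with $p=1$.

Let $h_r$ be the public history before round $r$. Player $j$'s private history $f_j$ consists of the public history and her own signals. Histories do not change after round $T$. A public history is *live* if it has positive probability and the game has not stopped. We write $\mu_h$ for the posterior of $t$ given $h$.

In a **one-step equilibrium**, each player minimizes her expected cost in the current round, at each of her private histories of positive probability. Such equilibria exist, by Nash's theorem applied round by round. In a **Nash equilibrium with horizon** $B=1/(1-\beta)$, each player minimizes her expected total cost discounted by $\beta\in(0,1)$. Equilibria may be mixed and asymmetric.

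## III. Interactive search with published feedback

We begin with the report game, where the argument is simplest. The four lemmas of this section apply to both games.

### A. What equilibrium implies

**Lemma 1.** *Given $t$ and a live history $h$, the players' private histories are independent, and hence so are their queries.*

*Proof.* The probability of $(t,h,f_1,\dots,f_k)$ is a product of a prior probability, signal probabilities and action probabilities. Each factor depends only on $t$, $h$ and at most one $f_j$. ∎

Fix a live history $h$. Let $W_j(z,t)$ be player $j$'s expected share, given $t$ and $h$, if she queries $z$ while the others follow their strategies. By Lemma 1, her own expectation of this share is $\mathbb E[W_j(z,t)\mid f_j]$. Put
$$Y(z,t)=\sum_jW_j(z,t)\in[0,k].$$

For $B\ge1$, call a strategy profile *$B$-stable* if at every live history
$$\sum_j\mathbb E\Big[\max_z\mathbb E[W_j(z,t)\mid f_j]\;\Big|\;h\Big]\le B.\tag{1}$$
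In particular, a $B$-stable profile satisfies
$$\sum_t\mu_h(t)\,Y(z,t)\le B\qquad\text{for every }z\in V.\tag{2}$$

**Lemma 2.**

*(a) Every one-step equilibrium is $1$-stable.*

*(b) Every Nash equilibrium with horizon $B$ is $B$-stable.*

*(c) If $k=2$ and there are no private signals, every Nash equilibrium is $1$-stable, whatever its horizon.*

*Proof.* (a) The $j$th term of (1) is player $j$'s expected share, and shares sum to $1$.

(b) Give everyone a share of $1/k$ in each round after $T$, which leaves the costs unchanged. Let $U_j$ be player $j$'s expected discounted sum of shares from $h$ onward, so that $\sum_jU_j=B$. She could follow her strategy until $h$ and then make her best one-round query. Later shares are nonnegative, so the $j$th term of (1) is at most $U_j$.

(c) Without private signals, the posterior at any history does not depend on the strategies. The one-round game under this posterior is symmetric and zero-sum. By playing maximin in every round, either player can therefore secure expected cost at most $0$ from any history onward. Hence both equilibrium continuation costs at a live history are $0$. A query with expected share above $1/2$, followed by maximin play, would be a profitable deviation. So both terms of (1) are at most $1/2$. ∎

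### B. Information and ranks

Let $I_r=I(t;h_{r+1}\mid h_r)$ be the mutual information gained publicly in round $r$. The chain rule gives $\sum_rI_r\le H$. We bound $I_r$ from below with a form of Gibbs' inequality [12].

**Lemma 3.** *Let $h$ be live and let $o$ be the public history a fixed number of rounds later. Suppose $g\ge0$ satisfies $\sum_{t'}\mu_h(t')g(o,t')\le1$ for every $o$. Then*
$$I(t;o\mid h)\ge\mathbb E[\ln g(o,t)\mid h].$$

*Proof.* We have $I(t;o\mid h)=\mathbb E\ln(\mu_o(t)/\mu_h(t))$. By Jensen's inequality,
$$\mathbb E\ln\frac{g(o,t)\mu_h(t)}{\mu_o(t)}\le\ln\sum_o\mathbb P[o\mid h]\sum_{t'}\mu_h(t')g(o,t')\le0.\qquad∎$$

**Lemma 4.** *(a) Let $Z$ be a real random variable and $G(x)=\mathbb P[Z\ge x]$. Then $G(Z)$ stochastically dominates the uniform distribution on $[0,1]$.*

*(b) Let $X_1,\dots,X_k$ be independent real random variables with minimum $X$. Define*
$$S_j(x)=\mathbb P[X_j\ge x],\qquad S=\prod_jS_j,\qquad F=\sum_j\prod_{l\ne j}S_l.$$
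*Then $F\ge kS^{1-1/k}$ and $\mathbb E F(X)\ge k^2/(2k-1)$.*

*Proof.* (a) For $u\in[0,1]$, the set $\{x:G(x)\le u\}$ is upward closed, so $Z$ lies in it with probability at most $u$.

(b) The first claim is the AM–GM inequality. Since $S(x)=\mathbb P[X\ge x]$, part (a) gives $\mathbb EF(X)\ge k\int_0^1u^{1-1/k}\,du=k^2/(2k-1)$. ∎

By Lemma 1, part (b) applies to the distances $X_j$ conditioned on $t$ and $h$. From now on $S_j$ and $S$ refer to this conditional law. If $d(z,t)<x$, then a player who queries $z$ wins alone whenever all other distances are at least $x$. Thus
$$d(z,t)<x\quad\Longrightarrow\quad W_j(z,t)\ge\prod_{l\ne j}S_l(x)\quad\text{and}\quad Y(z,t)\ge kS(x)^{1-1/k}.\tag{3}$$

### C. Equilibrium search time

For $\lambda\in[0,1]$, with the convention $0\ln0=0$, define
$$\gamma(\lambda)=p\int_0^1\ln\Big(1-\lambda+\lambda\frac kB\,u^{1-1/k}\Big)du+(1-p)\ln(1-\lambda).$$

**Theorem 1.** *In the report game on any instance, every $B$-stable profile satisfies*
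$$\mathbb ET\le\frac{H+\ln k}{\gamma(\lambda)}$$
*for every $\lambda$ with $\gamma(\lambda)>0$. Such a $\lambda$ exists whenever $p>B(2k-1)/k^2$. Moreover,*
$$\gamma(p)\ge p\Big(\ln\frac kB-1+\frac1k\Big)+p\ln p+(1-p)\ln(1-p).$$

*Proof.* Fix a live history $h$ before round $r$, and let $\pi$ be the conditional probability of a hit in this round. Let $z$ be the report. Define
$$g(h_{r+1},t')=\begin{cases}1-\lambda+\lambda Y(z,t')/B&\text{if there is no hit,}\\1&\text{if there is a hit.}\end{cases}$$
By (2), Lemma 3 applies to $g$. We compare $g$, evaluated at the true target, with
$$\bar g=\begin{cases}1-\lambda+\lambda\frac kBS(X)^{1-1/k}&\text{if the coin succeeds,}\\1-\lambda&\text{otherwise.}\end{cases}$$

Case 1, no hit: then $g\ge\bar g$, by (3) if the coin succeeds and by $Y\ge0$ if it fails.

Case 2, a hit: then $g=1\ge\bar g/k$.

The coin is independent of $t$ and the queries, so Lemma 4(a) gives $\mathbb E[\ln\bar g\mid t,h]\ge\gamma(\lambda)$. Therefore, for every $t$,
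$$\mathbb E[\ln g\mid t,h]\ge\gamma(\lambda)-\mathbb P[\text{hit}\mid t,h]\ln k.\tag{4}$$
Lemma 3 now shows that the information gained at $h$ is at least $\gamma(\lambda)-\pi\ln k$. Averaging over live histories,
$$I_r\ge\gamma(\lambda)\,\mathbb P[T\ge r]-\mathbb P[T=r]\ln k.$$
Summing over $r\le R$ gives $\gamma(\lambda)\,\mathbb E\min(T,R)\le H+\ln k$. Let $R\to\infty$.

For the remaining claims, note that $\gamma(0)=0$ and $\gamma'(0)=pk^2/(B(2k-1))-1$. To bound $\gamma(p)$, drop the term $1-\lambda$ inside the integral and use $\int_0^1\ln u\,du=-1$. ∎

Together with Lemma 2, this proves the upper bounds for published feedback in Table I. It also shows that with any constant reliability $p>0$, one-step equilibria gain $p\ln k-O(1)$ nats per round.

### D. Worst-case targets

Simulating the competition removes the need for a prior. The weight update below plays the role of the multiplicative updates in [1], [2].

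**Corollary 1.** *Let $B=1$ and $\gamma(\lambda)>0$. On any instance, a randomized algorithm making $k$ queries per round hits every target within $\ln(kn)/\gamma(\lambda)$ expected rounds. This holds even if an adaptive adversary chooses the reports, subject only to $d(z,t)<X$ when the coin succeeds and there is no hit.*

*Proof.* Give each target weight $1/n$. In each round, take a Nash equilibrium of the one-round game whose prior is proportional to the weights, and draw the $k$ queries from it. Then multiply the weight of each $t'$ by the factor $g$ from the proof of Theorem 1.

By (2), the total weight never increases. Hence the values $\ln g$ at the true target sum to at most $\ln n$. Inequality (4) holds for each fixed target and every admissible report, so the same summation applies. ∎

For $k=2$, each round requires solving one linear program.

## IV. Interactive search with private feedback

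The scoreboard game has the information structure of [3], with the costs revealed. The difficulty is that a better vertex is no longer public. If everyone queries the same vertex, the scoreboard says nothing.

**Theorem 2.** *Consider the scoreboard game on any instance.*

*(a) If $k>2eB(B+1)$, every $B$-stable profile satisfies*
$$\mathbb ET\le\frac{2H+\ln k}{\ln\dfrac{k}{2eB(B+1)}}.$$

*(b) For every $k\ge2$, every one-step equilibrium satisfies $\mathbb ET\le12k+18(k+1)^2H$.*

*Consequently, every one-step equilibrium has $\mathbb ET=O(1+H/\ln k)$, with an absolute constant.*

The last claim follows from (a) with $B=1$ when $k\ge119$, and from (b) when $k<119$.

In both proofs we fix a live history $h$ before round $r$ and condition on it. The functions $W_j$ and $Y$ refer to this history. Let $\pi$ be the probability of a hit, let $z_j$ be player $j$'s feedback, and let $w$ be the query of the lowest-numbered winner. The vertex $w$ is public.

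### A. Many players

If few players win, then $w$ is itself informative. If many win, then many hold a better vertex, and competition forces an improvement into the open in the next round.

*Proof of Theorem 2(a).* When round $r$ has no hit, let $w^+$ and $X^+$ be the values of $w$ and $X$ in round $r+1$.

*1) Ties force an improvement:* Condition on a live history $h_{r+1}$, which determines $A$. Each $j\in A$ knows a vertex $z_j$ with $d(z_j,t)<X$. Querying $z_j$ in round $r+1$ would give her share $1$ whenever $X^+\ge X$. Applying (1) at $h_{r+1}$ yields
$$m\,\mathbb P[X^+\ge X\mid h_{r+1}]\le B.$$
Since $\ln(1+x)/x$ is decreasing,
$$\mathbb E\big[\mathbf 1\{X^+\ge X\}\ln(m+1)\mid h_{r+1}\big]\le\min\Big(1,\frac Bm\Big)\ln(m+1)\le\ln(B+1).\tag{5}$$

*2) The rank of the outcome:* Given $t$, let $(X',m')$ be an independent copy of $(X,m)$. Define
$$\rho=\mathbb P\big[X'>X,\text{ or }X'=X\text{ and }m'\le m\;\big|\;t,X,m\big].$$
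This event defines a total order on the finitely many possible pairs, so Lemma 4(a) gives $\mathbb E\ln\rho\ge-1$.

On this event, a player who replaces her query in the independent copy by $w$ wins together with at most $m$ others. If $X^+<X$ and she uses $w^+$ instead, she wins alone. Therefore
$$Y(w,t)\ge\frac{k\rho}{m+1},\qquad\text{and}\qquad Y(w^+,t)\ge k\rho\quad\text{if }X^+<X.$$

*3) Information over two rounds:* Set $g(h_{r+2},t')=1$ if round $r$ has a hit. Otherwise set
$$g(h_{r+2},t')=\frac{Y(w,t')+Y(w^+,t')}{2B}.$$
Lemma 3 applies by (2). Without a hit, at the true target,
$$\ln g\ge\ln\frac{k\rho}{2B}-\mathbf 1\{X^+\ge X\}\ln(m+1).$$
With a hit, $\ln g=0\ge\ln\frac{k\rho}{2B}-\ln k$. By (5),
$$I(t;h_{r+2}\mid h)\ge\ln\frac{k}{2eB(B+1)}-\pi\ln k.$$
The left side averages to $I_r+I_{r+1}$, and these quantities sum over $r$ to at most $2H$. The summation used for Theorem 1 completes the proof. ∎

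### B. Few players

For small $k$ we also track private beliefs. We show that ties move the private beliefs, and that the absence of ties moves the public belief.

*Proof of Theorem 2(b).* Let $\tau=\mathbb P[m\ge2]$. Let $\delta_0$ be the expected total variation distance between the public posteriors before and after the round. Let $\delta_j$ be the same quantity for player $j$'s private posteriors. We use the fact that changing a distribution changes the mean of a $[0,1]$-valued function by at most the total variation distance.

*1) Private progress:* Player $j$ knows $z_j$ after the round. Hence
$$\mathbb EW_j(z_j,t)\le\mathbb E\max_z\mathbb E[W_j(z,t)\mid f_j]+\delta_j,$$
and (1) gives $\sum_j\mathbb EW_j(z_j,t)\le1+\sum_{j\ge1}\delta_j$.

Unless $q_j$ hits, (3) gives $W_j(z_j,t)\ge\prod_{l\ne j}S_l(X_j)$. By Lemma 1, this product has mean $\mathbb P[j\in A]$. Thus
$$\sum_j\mathbb EW_j(z_j,t)\ge\mathbb Em-k\pi\ge1+\tau-k\pi.$$
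Combining the two bounds,
$$\sum_{j=1}^k\delta_j+k\pi\ge\tau.\tag{6}$$

*2) Public progress:* The vertex $w$ is public after the round, so (2) gives $\mathbb EY(w,t)\le1+k\delta_0$.

For a lower bound, fix $t$. Let $\varepsilon>0$ be smaller than every gap between distinct values of $d(\cdot,t)$. Let $\xi,\xi_1,\dots,\xi_k$ be independent and uniform on $[0,1]$, and put $\tilde X_j=X_j+\varepsilon\xi_j$. Let $\tilde F$ be the function of Lemma 4(b) for the $\tilde X_j$. The perturbation breaks ties uniformly at random, so
$$Y(z,t)=\mathbb E_\xi\,\tilde F(d(z,t)+\varepsilon\xi).$$
Given queries with $m=1$, the variable $\min_j\tilde X_j$ has the law of $d(w,t)+\varepsilon\xi$. Using $\tilde F\le k$ and Lemma 4(b), and then averaging over $t$,
$$\mathbb EY(w,t)\ge\mathbb E\Big[\tilde F\big(\min_j\tilde X_j\big)\mathbf 1\{m=1\}\Big]\ge\frac{k^2}{2k-1}-k\tau.$$
Hence
$$\delta_0+\tau\ge\frac{(k-1)^2}{k(2k-1)}\ge\frac16.\tag{7}$$

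*3) Summing over rounds:* By (6) and (7), every live history satisfies
$$\sum_{j=0}^k\delta_j+k\pi\ge\frac16.$$
Let $N=\mathbb E\min(T,R)$. Consider any one of the $k+1$ sequences of posteriors. By Pinsker's inequality and the chain rule [12], its squared total variation steps have expected sum at most $H/2$. By Cauchy–Schwarz, its steps in the first $\min(T,R)$ rounds have expected sum at most $\sqrt{NH/2}$. The values of $\pi$ have expected sum at most $1$. Therefore
$$N\le6k+6(k+1)\sqrt{NH/2}\le6k+\frac N2+9(k+1)^2H.$$
Rearrange and let $R\to\infty$. ∎

### C. The factor of two

The factor $2$ in Theorem 2(a) cannot be lowered, even on trees.

**Theorem 3.** *Let $D\ge1$, $k\ge32D$ and $\Delta=\lceil\sqrt{2kD}\,\rceil$. Let the target be a uniformly random leaf of the complete $\Delta$-ary tree of depth $D$. The scoreboard game has a pure one-step equilibrium with $T=D$. For $D=\lceil\ln k\rceil$ and $k\to\infty$, this gives $T=(2-o(1))H/\ln k$ with $H/\ln k\to\infty$.*

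*Proof.* The parameters satisfy $k\ge3\Delta$ and $D\lceil k/\Delta\rceil\le\Delta$.

We maintain the following invariant. Before round $r$, the public knows exactly the ancestor $v$ of $t$ at depth $r-1$. The winners of the previous round, called *insiders*, also know the child $c$ of $v$ on the way to $t$. The other players, called *outsiders*, know only what is public. There are no insiders in round $1$.

Insiders query $c$. Outsiders follow a fixed assignment that spreads them as evenly as possible over the children of $v$.

The number of winners grows by at most $\lceil k/\Delta\rceil$ per round, so it never exceeds $\Delta$. There are thus at least $2\Delta$ outsiders, and every child receives at least two. The scoreboard reveals $c$, the winners' feedback reveals the next ancestor of $t$, and the losers' feedback is $v$. So the invariant persists, and $T=D$.

It remains to check deviations. Some other player always queries $c$. A query therefore earns a share only if it is $c$ or lies in the subtree of the child of $c$ on the way to $t$.

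Case 1, an insider: she earns at least $1/\Delta$. Another child of $v$ earns nothing. Any other vertex earns a share with probability at most $1/\Delta$.

Case 2, an outsider: she earns at least $1/\Delta^2$ in expectation. Moving to another child puts her in a group that is no smaller. Any other vertex earns a share with probability at most $1/\Delta^2$.

Finally, $H=D\ln\Delta$, and $\ln\Delta=(\frac12+o(1))\ln k$ when $D=\lceil\ln k\rceil$. ∎

## V. Comparison of search efficiency

Throughout this section the target is uniform on the $n$ vertices of a graph.

### A. Optimal cooperation

**Theorem 4.** *The following hold for arbitrary strategies, including fully coordinated ones.*

*(a) On a path, even if the winners and all feedback are public, $\mathbb ET\ge\ln n/\ln(3k)-2$.*

*(b) On a directed cycle, if all feedback is public but the winners are not announced, $\mathbb ET\ge n/(2k)$.*

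*Proof.* By averaging, we may assume the strategies are deterministic.

(a) A round without a hit has fewer than $3k$ outcomes. Indeed, the target lies beyond one of the two extreme queries, or between two consecutive queried vertices. In the second case it is closer to the left one, closer to the right one, or equidistant.

Hence at most $k\sum_{s<r}(3k)^s\le(3k)^r$ targets are hit within $r$ rounds. With $L=\lfloor\log_{3k}n\rfloor$,
$$\mathbb ET\ge\sum_{r=0}^L\Big(1-\frac{(3k)^r}{n}\Big)\ge L+1-\frac65.$$

(b) Feedback to a miss does not depend on $t$, so $\mathbb P[T\le r]\le rk/n$. Summing the tail probabilities gives the claim. ∎

Theorems 1 and 4(a) compare the worst one-step equilibrium of the noiseless report game, on the worst graph, with optimal cooperation on a path. Their ratio is at most $1+o(1)$ as $k$ and $\ln n/\ln k$ grow. Theorem 4(b) shows that the announcement cannot simply be dropped from our upper bounds.

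### B. The other two costs

Gao and Reyzin [3] also consider the mutual cost $\min_jd(q_j,t)^2$ and the continuous zero-sum cost $d(q_1,t)^2-d(q_2,t)^2$. Neither has the guarantee of Theorem 2.

**Theorem 5.** *For every $n$ there is a strongly connected directed graph on $n$ vertices with the following properties, even when the winners and all feedback are public. Players who jointly minimize the expected mutual cost of each round have $\mathbb ET\ge n/(2k)$. Two players in one-step equilibrium under the continuous cost have $\mathbb ET\ge n/2$.*

*Proof.* Take a hub $c$ and leaves $v_1,\dots,v_{n-1}$. The edge from $v_i$ to $c$ has length $1$, and the edge from $c$ to $v_i$ has length $4^i$.

Suppose the remaining candidates are $c,v_1,\dots,v_{l+k}$, with $l\ge0$. Querying the last $k$ leaves has mutual cost, summed over the candidates, equal to
$$1+\sum_{i=1}^l(1+4^i)^2<16^{l+1}.$$
Omitting any of these leaves costs at least $16^{l+1}$. So the team queries exactly these leaves. If it misses, all queries tie and all feedback is $c$, so only the $k$ queried leaves are eliminated. Thus $\mathbb P[T\le r]=rk/n$ for $rk<n$.

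Under the continuous cost, each player minimizes her own expected squared distance. The same calculation with $k=1$ shows that both query the last remaining leaf. ∎

### C. Patient players

Theorem 1 rules out slow Nash equilibria of the noiseless report game up to horizon $k/2$. For three or more players, this is the right order of magnitude.

**Theorem 6.** *Let $k\ge3$ and $1/(1-\beta)>2k+3$, and let the winners and all feedback be public. On every sufficiently long path there is a Nash equilibrium with $\mathbb P[T=\infty]=1-1/n$.*

*Proof.* Everyone queries the left endpoint forever, at cost $0$. If one player deviates, the others punish her in all later rounds. The posterior is always uniform on an interval $J$, and the punishers query its $\frac{2i-1}{2k-2}$-quantiles for $i=1,\dots,k-1$.

Against these queries, every vertex has expected share at most $\frac1{2k-2}+O(1/|J|)$. A vertex between two punishers wins half of the gap. A vertex outside them wins at most one end piece. A vertex occupied by a punisher earns half of that punisher's cell.

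It suffices to consider a pure deviation. Fix $s$. The round of the first deviation and the following $s$ rounds have at most $(4k)^{s+1}$ transcripts, by the count in Theorem 4(a) with hits included. The probability that they contain a hit or reduce $|J|$ below $\sqrt n$ is therefore at most $(4k)^{s+1}\sqrt n/(n-1)$. This tends to $0$ with $n$, uniformly over deviations.

Discounted to the round of the first deviation, the deviator's gain is thus at most
$$\frac{k-1}k-\frac{k-2}{2k(k-1)}\sum_{i=1}^s\beta^i+\frac{\beta^{s+1}}{1-\beta}+o(1).$$
Our assumption gives
$$\frac\beta{1-\beta}>2k+2\ge\frac{2(k-1)^2}{k-2}.$$
So the gain is negative once $s$, and then $n$, is large enough. ∎

## VI. Future directions

### A. Unannounced winners

Our upper bounds require either the winners or an improving vertex to be announced. We have not determined the long-run speed of the original game of [3] on paths and trees, where neither is announced.

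### B. Far-sighted players

For $k\ge3$ with published feedback, the horizon at which slow equilibria appear lies between $k/2$ and $2k+3$, and its exact location is open. For two players, Lemma 2(c) covers every horizon when there are no private signals. With private feedback, a patient player may prefer to hide what she knows. We do not know whether every Nash equilibrium of that game is fast.
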